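# Sharp regret exponents for adaptive Markov control processes with unbounded costs: average and discounted criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the control of $x_{t+1}=F(x_t,a_t,\xi_t)$ on Borel spaces. The function $F$ and the possibly unbounded cost are known and merely measurable, and the observed i.i.d. disturbances have an unknown density $\rho$ on $\mathbb R^k$. We assume a geometric drift condition of order $p>1$ for all actions and, in the average case, an optimality inequality. One policy, built from the dynamics and the cost alone, is then average optimal for every such density. If $\rho$ has $L_q$-smoothness $\sigma\le1$ and $\int\rho^\tau<\infty$ with $0<\tau<1$, its regret is at most of order $n^{1-\gamma}$, up to logarithms, for an explicit $\gamma$. Under the envelope conditions of Minjárez-Sosa (1999), a second policy, which also uses the envelope and the weight function, attains an exponent independent of $p$. Policies that use the constants in the hypotheses attain the same exponents for asymptotic discount optimality. In the worst case over models, none of these exponents can be improved.

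*2020 Mathematics Subject Classification:* 93E35, 90C40, 62G07.

*Keywords and phrases:* Markov control process, adaptive policy, unbounded cost, minimax regret, density estimation.

## 1 Introduction

This paper concerns controlled systems

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$

in which the controller knows $F$ and the cost $c$, and observes the i.i.d. disturbances $\xi_t\in\mathbb R^k$ without knowing their density $\rho$.

For unbounded costs, Minjárez-Sosa [14, Theorems 4.4 and 5.7], building on [8, 9], obtained an asymptotically discount optimal policy and an average optimal policy. He assumes a drift condition of order $p>1$, smoothness of order $1/q$ in $L_q$ with $1<q<2$, and known envelopes for $\rho$ and for the growth of the state. In the average case he adds recurrence and minorization conditions. Neither theorem states a rate.

We determine how fast optimality can be approached, and we remove several of these hypotheses. The *regret* is the expected cost of $n$ stages minus $n$ times the optimal average cost.

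1. Under the hypotheses of [14], the best regret that can be guaranteed in all models is $n^{1-\gamma_0}$, up to logarithmic factors, where
$$\gamma_0=\min\Big\{\frac1{2+kq},\ \frac{q-1}{1+2k(q-1)}\Big\}$$
(Theorems 5.4 and 6.1).

2. Keep the drift condition, discard both envelopes, and replace recurrence and minorization by an optimality inequality. If $\rho$ has $L_q$-smoothness $\sigma\in(0,1]$ and $\int\rho^\tau<\infty$ with $\tau\in(0,1)$, the sharp exponent becomes
$$\gamma=\min\Big\{\frac{\sigma}{2\sigma+k},\ \Big(1-\frac1p\Big)\frac{(1-\tau)\sigma}{\sigma+k(1-\tau/q)}\Big\}.$$
A single policy attains it without knowing $p,\sigma,q,\tau$ or the weight function (Theorems 5.3(b) and 6.1).

3. That same policy is average optimal for *every* density satisfying the drift condition and the optimality inequality (Theorem 5.3(a)). This fails for some models if singular laws are allowed (Proposition 6.2).

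Theorem 4.3 gives the discounted counterparts, for policies that use the constants in the hypotheses.

Density estimation was applied to bounded costs in [10]. Later work treats general disturbance laws through the empirical distribution, at the price of continuity assumptions on the model [15, 12, 11]. Rates are known under Lipschitz or Wasserstein regularity [22], and under growth and margin conditions on the action values [21]. The paper [23] studies sample complexity under a Lyapunov condition when a simulator is available; its lower bounds, like one of ours, use rare transitions to states of large weight. We know of no earlier sharp rates for the measurable model of [14].

Several of our tools are borrowed. The estimator is a dyadic variant of Lepski's pointwise selection method. The two fractions in $\gamma$, without the factor $1-1/p$, are the dense and tail exponents of $L_1$ density estimation found under a related tail condition by Goldenshluger and Lepski [6]; see also [17] for regions of low density. Truncated value iteration appears in [5], and the testing of unknown parameters against realized costs in [19]. The lower bounds use Assouad's method [20]. What we add is a comparison argument for truncated value iteration under an unknown weight function, a rule for locating the optimal cost without error bounds, and the weighted estimates that give the exact exponents.

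Section 2 describes the model and Section 3 the estimators. Sections 4 and 5 treat the discounted and the average criterion. Section 6 contains the examples that prove sharpness, and a queueing application.

## 2 The control model

The state space $X$ and the action space $A$ are Borel spaces. The set $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel and has nonempty sections $A(x)$. The maps $F:X\times A\times\mathbb R^k\to X$ and $c:\mathbb K\to[0,\infty)$ are Borel. For an integrable function $\mu\ge0$ put

$$Q_\mu u(x,a)=\int u[F(x,a,s)]\,\mu(s)\,ds,\qquad Q=Q_\rho .$$

A policy chooses $a_t\in A(x_t)$ as a universally measurable function of $(x_0,a_0,\xi_0,\dots,x_t)$. We use the following facts from [2, Lemma 7.30 and Propositions 7.44, 7.47, 7.48, 7.50].

- Nonnegative lower semianalytic functions remain lower semianalytic under sums, truncations, $Q_\mu$ and $\inf_{a\in A(x)}$.
- Such infima have universally measurable $\epsilon$-minimizers.
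- Compositions of universally measurable maps are universally measurable.

For a fixed initial state, the actions agree Lebesgue-almost everywhere with Borel functions of the past disturbances. So if a Borel stationary policy exists, as is assumed in [14], each of our policies has, for that initial state, a Borel version valid for all densities at once.

**Optimality criteria.** For $0<\alpha<1$ let

$$V_\alpha(\pi,x)=E^\pi_x\sum_{t\ge0}\alpha^tc(x_t,a_t),\qquad J(\pi,x)=\limsup_{n\to\infty}\frac1nE^\pi_x\sum_{t<n}c(x_t,a_t).$$

Their infima over policies are $V_\alpha(x)$ and $J(x)$.

**Assumption 2.1** *There are a Borel function $W\ge1$ and constants $p>1$, $\beta_0\in(0,1)$, $b_0<\infty$ such that, on $\mathbb K$, $c(x,a)\le W(x)$ and*

$$QW^p(x,a)\le\beta_0W^p(x)+b_0.\tag{2}$$

Put $\beta=\beta_0^{1/p}$ and $b=b_0^{1/p}$. Jensen's inequality and iteration give, for every policy,

$$QW\le\beta W+b,\qquad E^\pi_xW^p(x_t)\le\beta_0^tW^p(x)+\frac{b_0}{1-\beta_0}.\tag{3}$$

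In particular $J(x)\le b/(1-\beta)$. The function $V_\alpha$ is lower semianalytic, is bounded by a multiple of $W$, and satisfies $V_\alpha=\inf_a[c+\alpha QV_\alpha]$; see [2, Chapter 9].

The next assumption is used only for the average criterion.

**Assumption 2.2** *The function $J(x)$ is a constant $j^*$. There is $B<\infty$ such that, for every $\epsilon>0$, some universally measurable $h$ with $|h|\le BW$ satisfies*

$$j^*+\epsilon+h(x)\ge\inf_{a\in A(x)}[c(x,a)+Qh(x,a)],\qquad x\in X.\tag{4}$$

The regret is $R_n(\pi,x)=E^\pi_x\sum_{t<n}c(x_t,a_t)-nj^*$.

The hypotheses of the next lemma are part of [14, Definition 5.1]. Its proof is a standard splitting argument (compare [7]), included to show that $B$ is uniform.

**Lemma 2.3** *Suppose that $c\le W$ and that Borel stationary policies exist. Let $\mathsf m$ be a probability measure with $b_0=\mathsf m(W^p)<\infty$. Suppose that for each Borel stationary $f$, with transition kernel $Q^f$, there is a measurable $\psi_f\ge0$ such that*

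$$Q^f(\cdot\mid x)\ge\psi_f(x)\,\mathsf m,\qquad Q^fW^p\le\beta_0W^p+b_0\psi_f .$$

*Then Assumptions 2.1 and 2.2 hold, and $B$ depends only on $p,\beta_0,b_0$.*

**Proof:** We have $\psi_f\le1$, and every point of $\mathbb K$ lies on the graph of some $f$. This gives (2).

The sub-Markov kernel $P_f=Q^f-\psi_f\otimes\mathsf m$ satisfies $P_fW^p\le\beta_0W^p$, and hence $P_fW\le\beta W$. Write $c_f(x)=c(x,f(x))$ and put

$$S_f=\sum_{n\ge0}P_f^n,\qquad j_f=\frac{\mathsf m(S_fc_f)}{\mathsf m(S_f1)}\le\frac b{1-\beta},\qquad h_f=S_f(c_f-j_f).$$

Then $\mathsf m(h_f)=0$, so $j_f+h_f=c_f+Q^fh_f$. Also $|h_f|\le BW$ with $B=(1+b/(1-\beta))/(1-\beta)$. It follows that $J(f,x)=j_f$, and that $|V_\alpha(f,x)-j_f/(1-\alpha)|$ is bounded uniformly in $f$ and $\alpha$.

Moreover $V_\alpha(x)=\inf_fV_\alpha(f,x)$. To see this, take an $\epsilon$-minimizer in the discounted equation and make it Borel by changing it on a null set of its occupation measure. The Abelian inequality now gives, for every $\pi$,

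$$J(\pi,x)\ge\limsup_{\alpha\uparrow1}(1-\alpha)V_\alpha(x)\ge\inf_fj_f.$$

Thus $J(x)\equiv\inf_fj_f$, and $h_f$ satisfies (4) whenever $j_f\le j^*+\epsilon$. ∎

The remaining assumptions are needed only for rates.

**Assumption 2.4** *For some $\sigma\in(0,1]$, $q\in[1,\infty)$, $\tau\in(0,1)$ and $L<\infty$,*

$$\|\rho(\cdot+z)-\rho\|_q\le L|z|^\sigma\quad(z\in\mathbb R^k),\qquad\int\rho^\tau\le L.$$

**Assumption 2.5** *Assumption 2.4 holds with $1<q<2$, $\sigma=1/q$ and $\tau=2-q$. In addition, there are finite Borel functions $\varphi\ge1$ and $\bar\rho\ge\rho$ such that*

$$W[F(x,a,s)]\le\varphi(s)W(x)\ \text{ on }\mathbb K\times\mathbb R^k,\qquad\int\varphi^2\bar\rho^{\,\tau}\le L.$$

Define

$$\theta=\frac\sigma{2\sigma+k},\qquad\nu=\frac{(1-\tau)\sigma}{\sigma+k(1-\tau/q)},\qquad\gamma=\min\{\theta,(1-1/p)\nu\},\qquad\gamma_0=\min\{\theta,\nu\}.$$

Both $\theta$ and $\nu$ are at most $1/2$. Under Assumption 2.5, $\gamma_0$ has the value given in the Introduction.

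**Remark 2.6** The hypotheses of [14, Theorem 4.4] imply Assumptions 2.1 and 2.5. Indeed, the function $\varphi$ of [14] is bounded away from zero, so it can be replaced by $\max\{\varphi,1\}$ after enlarging $L$. By Lemma 2.3, the hypotheses of [14, Theorem 5.7] imply Assumption 2.2 as well.

From now on, $C$ denotes constants that depend only on $k$ and on the numbers in the assumptions in force. In Section 4 they may also depend on $\alpha$.

## 3 Preliminaries on density estimation

For $1\le M\le\infty$ we measure errors by

$$[\mu]_M=\sup_{(x,a)\in\mathbb K}\int\min\Big\{M,\frac{W[F(x,a,s)]}{W(x)}\Big\}\,|\mu(s)|\,ds .$$

The case $M=\infty$ is the pseudo-norm of [14]. Clearly $[\mu]_M\le M\|\mu\|_1$.

Fix $n\ge8$ and put $\lambda=(\ln n)^2/n<1$ and $e_i=(2^{ik}\lambda)^{1/2}$. Let $I$ be the largest $i$ with $e_i\le1$. Let $\rho^{(i)}$ be the function obtained by averaging $\rho$ over the dyadic cubes of side $2^{-i}$. Let $\rho^{(i)}_n$ be the histogram of $\xi_0,\dots,\xi_{n-1}$ on the same cubes.

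At each point of $\mathbb R^k$ set $y_{-1}=0$. For $i=0,\dots,I$, let $y_i$ be the point of the interval

$$\Big[\sqrt{\rho_n^{(i)}}-e_i,\ \sqrt{\rho_n^{(i)}}+e_i\Big]$$

that is nearest to $y_{i-1}$. All $y_i$ are nonnegative. Our estimators are

$$\hat\rho_n=y_I^2,\qquad\hat\rho_{n,H}=\hat\rho_n1\{\hat\rho_n>H\}\quad(H>0),\qquad\hat\rho_{n,0}=\rho_n^{(\lfloor I/2\rfloor)},$$

and, under Assumption 2.5, $\tilde\rho_n=\min\{\hat\rho_n,\bar\rho\}$.

They are bounded and have bounded support, but need not integrate to one. Each ranges over a countable set of functions, so any choice made as a function of an estimator is measurable.

A cubic histogram converges almost surely in $L_1$, for every density, if its cell side tends to $0$ and $n$ times its cell volume tends to infinity [3, Chapter 3]. Hence

$$\|\hat\rho_{n,0}-\rho\|_1\to0\quad\text{a.s.}\tag{5}$$

Let $\Omega_n$ be the event that $|(\rho_n^{(i)})^{1/2}-(\rho^{(i)})^{1/2}|\le e_i$ everywhere, for all $0\le i\le I$. Put $d_i=\sup_{l\ge i}|\rho^{(l)}-\rho|$.

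**Lemma 3.1** *For every density, $P(\Omega_n^c)\le2n^3e^{-(\ln n)^2/2}$. On $\Omega_n$,*

$$|\hat\rho_n-\rho|\le3d_i+4e_i\sqrt\rho+6e_i^2,\qquad0\le i\le I.\tag{6}$$

**Proof:** The event $\Omega_n$ says that, for every cube of level at most $I$, the square roots of its true and empirical masses differ by at most $\sqrt\lambda$. Put $\varsigma=e^{-(\ln n)^2/2}\le1/n\le\lambda$.

Relative entropy dominates the squared Hellinger distance. By Chernoff's bound, a given cube therefore violates the condition with probability at most $2e^{-n\lambda}=2\varsigma^2$. Each level has at most $1/\varsigma$ cubes of mass at least $\varsigma$. Except with probability $n^2\varsigma$, every other cube of that level contains at most one observation, and then both its masses are at most $\lambda$. Summing over the $I+1\le n$ levels proves the first claim.

On $\Omega_n$, each $y_l$ lies between $y_{l-1}$ and $(\rho^{(l)})^{1/2}$. So $\hat\rho_n$ lies in the convex hull of $y_i^2,\rho^{(i+1)},\dots,\rho^{(I)}$. Also $|y_i-(\rho^{(i)})^{1/2}|\le2e_i$, which gives

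$$|y_i^2-\rho^{(i)}|\le4e_i(\sqrt\rho+\sqrt{d_i})+4e_i^2\le2d_i+4e_i\sqrt\rho+6e_i^2 .$$

This proves (6). ∎

Suppose now that Assumption 2.4 holds. Minkowski's inequality gives $\|\rho^{(l)}-\rho\|_q\le C2^{-l\sigma}$. Since $\|\rho^{(0)}\|_q\le1$, we obtain

$$\|d_i\|_q\le C2^{-i\sigma},\qquad\|\rho\|_q\le C.\tag{7}$$

Put $m_0=\lambda^\nu$. With each $m\in[m_0,1]$ we associate a height $H_m$, a relative error $\delta_m$ and a width $w_m$, all in $(0,1]$:

$$H_m=m^{1/(1-\tau)},\qquad\delta_m=(m_0/m)^{\theta/\nu},\qquad w_m^\sigma=\delta_mH_m^{1-\tau/q}.\tag{8}$$

Since $1/\theta=2+k/\sigma$ and $(1-\tau)/\nu=1+(k/\sigma)(1-\tau/q)$, these satisfy

$$\delta_m^2H_mw_m^k=\lambda.\tag{9}$$

A power of $m$ is largest at an endpoint of $[m_0,1]$. Therefore

$$\max_m\ m^{1-1/p}\delta_m=\lambda^\gamma,\qquad\max_m\ m\,\delta_m=\lambda^{\gamma_0}.\tag{10}$$

We write $H_*=H_{m_0}$, and $q'$ for the conjugate exponent of $q$.

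**Lemma 3.2** *Let Assumption 2.4 hold and let $m\in[m_0,1]$. Suppose that $v\ge0$ satisfies*

$$\|v\|_{q'}\le C_0H_m^{-\tau/q'},\qquad\int v\le C_0H_m^{-\tau},\qquad\int v\rho\le C_0m.$$

*Then $\int v|\hat\rho_n-\rho|\le CC_0\,m\,\delta_m$ on $\Omega_n$.*

**Proof:** Choose $i\ge0$ with $w_m\le2^{-i}<2w_m$. By (9), $e_i^2\le\delta_m^2H_m\le1$, so $i\le I$. By (7), (8) and Hölder's inequality, $\int vd_i\le CC_0\,m\,\delta_m$. The other two terms of (6) satisfy

$$e_i\int v\sqrt\rho\le e_i\Big(\int v\int v\rho\Big)^{1/2}\le C_0\,m\,\delta_m,\qquad e_i^2\int v\le C_0\,m\,\delta_m^2.\qquad∎$$

**Lemma 3.3** *a) Let Assumptions 2.1 and 2.4 hold. If $22H_*\le H\le44H_*$ and $m_0^{-1/p}\le M\le2m_0^{-1/p}$, then on $\Omega_n$*

$$[\hat\rho_{n,H}-\rho]_M+M^{1-p}\le C\lambda^\gamma(\ln n)^2.$$

*b) Let Assumption 2.5 hold. Then $[\tilde\rho_n-\rho]_\infty\le C\lambda^{\gamma_0}\ln n$ on $\Omega_n$.*

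**Proof:** a) Consider first the set $\{\rho\le H_*\}$. Its $\rho$-mass is at most $LH_*^{1-\tau}=Lm_0$. Let $i$ be the level chosen for $m=m_0$ in the preceding proof. Then $e_i^2\le H_*$ and $\|d_i\|_q\le CH_*^{1-\tau/q}$.

On this set, (6) gives $\hat\rho_n\le11H_*+3d_i$. Where also $\hat\rho_n>22H_*$, we have $3d_i>11H_*$, and so

$$\hat\rho_n\le6d_i\le6d_i^qH_*^{1-q}.$$

Hence the integral of $|\hat\rho_{n,H}-\rho|$ over $\{\rho\le H_*\}$ is at most $Cm_0$.

The set $\{\rho>H_*\}$ has volume at most $LH_*^{-\tau}$. The integral of $|\hat\rho_{n,H}-\hat\rho_n|$ over it is therefore at most $44Lm_0$.

Now let $m\in[m_0,1]$, and let $S$ be a set with $\int_S\rho\le Cm$. The set $S\cap\{\rho>H_*\}$ is covered by $S\cap\{\rho>H_m\}$ and by at most $C\ln n$ sets $\{H_{m'}<\rho\le2H_{m'}\}$ with $m'\in[m_0,m]$. Because $\int\rho^\tau\le L$, Lemma 3.2 applies to the indicators of these sets, with parameters $m$ and $m'$ respectively. By (10), $m'\delta_{m'}\le m^{1/p}\lambda^\gamma$ for all $m'\in[m_0,m]$; in particular $m_0\le m^{1/p}\lambda^\gamma$. Altogether,

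$$\int_S|\hat\rho_{n,H}-\rho|\le Cm^{1/p}\lambda^\gamma\ln n.\tag{11}$$

Fix $(x,a)$ and put $v=\min\{M,W[F(x,a,\cdot)]/W(x)\}$. By (2), $\int v^p\rho\le\beta_0+b_0$. For $0<z\le M$, Markov's inequality lets us apply (11) to $S=\{v>z\}$ with $m=\min\{1,(2/z)^p\}\ge m_0$. Integration over $z$ gives

$$\int v|\hat\rho_{n,H}-\rho|\le C\lambda^\gamma\ln n\int_0^M\min\{1,2/z\}\,dz\le C\lambda^\gamma(\ln n)^2.$$

Finally, $M^{1-p}\le m_0^{1-1/p}\le\lambda^\gamma$.

b) It suffices to bound $\int\varphi|\tilde\rho_n-\rho|$. Note that $|\tilde\rho_n-\rho|\le\min\{\bar\rho,|\hat\rho_n-\rho|\}$. Put $\kappa=\bar\rho^{\,1-\tau}/\varphi$, so that $\varphi\bar\rho=\kappa\,\varphi^2\bar\rho^{\,\tau}$. The set $\{\kappa\le m_0\}$ then contributes at most $Lm_0$.

Here $q'-2=\tau/(1-\tau)$. So on $\{\kappa>m\}$,

$$\varphi\le\varphi^{q'}\le H_m^{-\tau}\varphi^2\bar\rho^{\,\tau}.$$

Thus Lemma 3.2 applies to $v=\varphi1\{m<\kappa\le2m\}$, for which $\int v\rho\le2Lm$. It also applies, with $m=1$, to $v=\varphi1\{\kappa>1\}$, because (7) gives

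$$\int\varphi\rho\le\Big(\int\varphi^2\rho^\tau\int\rho^q\Big)^{1/2}\le C.$$

At most $C\ln n$ of these sets cover $\{\kappa>m_0\}$. By (10), each contributes at most $C\lambda^{\gamma_0}$. ∎

## 4 Adaptive policies in the discounted case

Fix $\alpha\in(0,1)$, and let $\mathcal D$ be the set of densities satisfying (2). For $\mu\in\mathcal D$, let $V^\mu$ be the discounted value function under $\mu$, and put

$$\Phi^\mu=c+\alpha Q_\mu V^\mu-V^\mu\ge0,\qquad\Phi=\Phi^\rho.$$

Following Schäl [18], we call $\pi$ *asymptotically discount optimal* if $E^\pi_x\Phi(x_t,a_t)\to0$ for all $x$. The first estimate below is essentially inequality (30) of [14].

**Lemma 4.1** *Let Assumption 2.1 hold. For $\mu\in\mathcal D$ and $1\le M<\infty$,*

$$|\Phi^\mu-\Phi|\le C[\mu-\rho]_\infty W,\qquad[\mu-\rho]_\infty\le[\mu-\rho]_M+CM^{1-p}.$$

**Proof:** Put $\alpha'=(1+\alpha)/2$ and $\bar W=W+\alpha b/(\alpha'-\alpha)$. Then $\alpha Q_\mu\bar W\le\alpha'\bar W$. The number $D=\sup|V^\mu-V^\rho|/\bar W$ is finite, and

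$$\alpha|Q_\mu V^\mu-QV^\rho|\le\alpha'D\bar W+C[\mu-\rho]_\infty W.$$

The two optimality equations give $D\le\alpha'D+C[\mu-\rho]_\infty$, and the first estimate follows. The second follows from (2) and the inequality $v\le\min\{v,M\}+M^{1-p}v^p$. ∎

Fix an $L_1$-dense sequence $(\mu_l)$ in $\mathcal D$. By Lemma 4.1 it is also dense for every $[\cdot]_M$, $M\le\infty$. We use Mandl's principle of estimation and control [13], with a projection step as in [14]. An $L_1$ version of this approach appears in [16].

**Definition 4.2** *For $t\ge8$, choose an estimator $\rho_t^\circ$ and a seminorm $|\cdot|_t$ in one of three ways:*

*a) $\hat\rho_{t,0}$ and $\|\cdot\|_1$;*

*b) $\hat\rho_{t,H}$ and $[\cdot]_M$, where $H=22H_*$ and $M=m_0^{-1/p}$ are computed for $n=t$;*

*c) $\tilde\rho_t$ and $[\cdot]_\infty$.*

*Let $\rho_t$ be the first $\mu_l$ that minimizes $|\mu_l-\rho_t^\circ|_t$ to within $1/t$. Choose $a_t$ with $\Phi^{\rho_t}(x_t,a_t)\le1/t$. The first eight actions are arbitrary. The three resulting policies are $\pi^a$, $\pi^b$ and $\pi^c$.*

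**Theorem 4.3** *Let Assumption 2.1 hold.*

*a) The policy $\pi^a$ is asymptotically discount optimal.*

*b) Under Assumption 2.4, $E_x^{\pi^b}\Phi(x_t,a_t)\le CW(x)\,t^{-\gamma}(\ln t)^3$ for $t\ge8$.*

*c) Under Assumption 2.5, $E_x^{\pi^c}\Phi(x_t,a_t)\le CW(x)\,t^{-\gamma_0}(\ln t)^2$ for $t\ge8$.*

**Proof:** The triangle inequality gives $|\rho_t-\rho|_t\le2|\rho^\circ_t-\rho|_t+1/t$. By Lemma 4.1 and (3),

$$\Phi(x_t,a_t)\le\frac1t+CW(x_t)[\rho_t-\rho]_\infty,\qquad[\rho_t-\rho]_\infty\le2(\beta+b).$$

In case (a), (5) and Lemma 4.1 show that $[\rho_t-\rho]_\infty\to0$ a.s. Hölder's inequality, (3) and bounded convergence finish the proof.

In cases (b) and (c), Lemmas 3.3 and 4.1 bound $[\rho_t-\rho]_\infty$ on $\Omega_t$ by the stated rate. The complement of $\Omega_t$ contributes at most $CW(x)P(\Omega_t^c)^{1-1/p}\le CW(x)/t$. ∎

## 5 Adaptive policies in the average case

Instead of letting a discount factor tend to one, we use value iteration with a guess $g$ for the optimal cost and a cap $M$.

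**Definition 5.1** *Let $\mu\ge0$ be integrable, $1\le M\le\infty$, $g\in\mathbb R$ and $N\in\mathbb N$. Put $u_0=0$ and*

$$u_{i+1}(x)=\min\Big\{M,\ \Big(\inf_{a\in A(x)}[c+Q_\mu u_i](x,a)-g\Big)^+\Big\}.\tag{12}$$

*Let $f_{i+1}(x)$ attain the infimum to within $1/N$. The* plan *$(\mu,M,g,N)$ applies $f_N,f_{N-1},\dots,f_1$, in this order.*

By treating $g$ as an extra state coordinate, we choose each $f_i$ universally measurable in $(g,x)$.

Time is divided into *epochs* $\{N,\dots,2N-1\}$, where $N=2^r$ and $r\ge3$. The first eight actions are arbitrary. In epoch $N$ put $K=r^2$, and form a list in which every triple $(H,M,z)$ with

$$H\in\{0,1,2^{-1},\dots,2^{-r}\},\qquad M\in\{1,2,4,\dots,2^r\},\qquad z\in\{1,2^{-1},\dots,2^{-r}\}$$

occurs $K$ times. Let $\Gamma$ be the length of this list multiplied by $(K+1)\sqrt N$, so that $\Gamma\le Cr^7\sqrt N$. Within the epoch put

$$\bar c_i=\min\{c(x_i,a_i),\sqrt N\},\qquad S_t=\sum_{i=N}^{N+t-1}\bar c_i .$$

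**Definition 5.2** *In epoch $N$, the policy $\hat\pi$ takes one arbitrary action and then performs consecutive* sweeps *until the epoch ends. A sweep that begins after $t$ steps of the epoch has the target*

$$G=\big(S_t-2\Gamma\log_2t\big)^+/t.$$

*It goes through the list and runs one* trial *for each entry. The trial for $(H,M,z)$ follows the plan $(\hat\rho_{N,H},M,G-z,N)$ from its beginning. The trial* fails *as soon as the sum of $\bar c_i-G$ over its steps exceeds $K\sqrt N$, and the next trial then starts. The sweep ends when its last trial fails or when it has lasted $t$ steps, whichever comes first.*

This policy depends only on $\mathbb K$, $F$ and $c$.

**Theorem 5.3** *Let Assumptions 2.1 and 2.2 hold, and let $x\in X$.*

*a) We have $J(\hat\pi,x)=j^*$. Moreover, $\limsup_n n^{-1}\sum_{t<n}c(x_t,a_t)\le j^*$ almost surely under $\hat\pi$.*

*b) If Assumption 2.4 also holds, then $R_n(\hat\pi,x)\le CW^p(x)\,n^{1-\gamma}(\ln n)^C$ for $n\ge3$.*

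When $W$ and $\bar\rho$ are known, as in [14], a simpler policy $\tilde\pi$ is available. In epoch $N=2^r$ it follows the plan $(\tilde\rho_N,\infty,g,N)$. Here $g$ is the least element of $\{0,1/N,2/N,\dots\}$ for which $u_i\le r^2W$ on $X$ for all $i\le N$. If there is no such $g$, it acts arbitrarily.

**Theorem 5.4** *Let Assumptions 2.1, 2.2 and 2.5 hold, as they do under the hypotheses of [14, Theorem 5.7]. Then*

$$R_n(\tilde\pi,x)\le CW(x)\,n^{1-\gamma_0}(\ln n)^C,\qquad n\ge3,\ x\in X.$$

The proofs rest on two lemmas. The first shows that, for a guess slightly above $j^*$, the iterates are controlled by $W$, although $W$ does not appear in (12). We use the convention $\infty^{1-p}=0$.

**Lemma 5.5** *Under Assumptions 2.1 and 2.2 there are constants $C_1\ge1$ and $\eta_0\in(0,1/e)$ with the following property. Suppose that*

$$[\mu-\rho]_M+M^{1-p}+1/N\le\eta\le\eta_0.$$

*Put $\ell=\ln(1/\eta)$ and $\Delta=C_1\eta\ell^p$, and let $g\ge j^*+\Delta$. Then:*

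*a) $u_i\le C_1\ell W$ for all $i$;*

*b) there are universally measurable functions $0\le\Psi_i\le C_1\ell^pW$ such that, for all $x$ and $a=f_{i+1}(x)$,*

$$c(x,a)+Q\Psi_i(x,a)\le g+\Delta+\Psi_{i+1}(x).\tag{13}$$

**Proof:** a) Take $h$ from (4) with $\epsilon=\eta$. Since $c\ge0$, we have $h\ge-j^*-1+\inf_aQh$. Starting from $h\ge-BW$, induction and (3) give

$$h\ge-B\beta^nW-n(j^*+1+Bb),\qquad n\ge0.$$

Take $n=\lceil\ell/\ln(1/\beta)\rceil$. For a suitable $C$, the function $h_0=h+B\eta W+C\ell$ is then nonnegative. It satisfies $h_0\le(\Lambda-1)W$, where $\Lambda\ge1$ is a constant multiple of $\ell$.

Choose $\eta_0$ so small that $\kappa=\Lambda\eta/(1-\beta)\le1$, and put $h_1=h_0+\kappa W$. Then $0\le h_1\le\Lambda W$. For $C_1$ large, (3) and (4) give

$$\inf_a[c+Qh_1]\le j^*+\eta+(B\eta+\kappa)b+h_1-\Lambda\eta W\le g+h_1-\Lambda\eta W.\tag{14}$$

If $0\le u\le\min\{M,\Lambda W\}$, then $u[F(x,a,s)]\le\Lambda W(x)\min\{M,W[F(x,a,s)]/W(x)\}$. Hence

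$$|Q_\mu u-Qu|\le\Lambda\eta W.\tag{15}$$

Suppose that $u_i\le h_1$, which is true for $i=0$. By (14) and (15), $\inf_a[c+Q_\mu u_i]-g\le h_1$. Since $h_1\ge0$, this gives $u_{i+1}\le h_1$. So $u_i\le\Lambda W$ for all $i$.

b) The function $\chi(y)=\min\{y^{1/p},M^{1-p}y\}$ on $[0,\infty)$ is concave, nondecreasing and subadditive, and $\chi(\beta_0y)\le\beta\chi(y)$. Put $U=\chi(W^p)\le W$. Jensen's inequality and (2) give

$$QU\le\beta U+b_0\eta.\tag{16}$$

We claim that, for $a=f_{i+1}(x)$,

$$c+Qu_i\le g+\eta+u_{i+1}+\Lambda\eta W+\Lambda^{p-1}U.\tag{17}$$

If $u_{i+1}(x)<M$, this follows from (12) and (15). If $u_{i+1}(x)=M$, then $\Lambda W(x)\ge M$ by part (a), and so $W(x)\le\Lambda^{p-1}U(x)$. In this case $c+Qu_i\le W+M\le\Lambda^{p-1}U+u_{i+1}$, and (17) holds because $g\ge0$.

Now put

$$\Psi_i=u_i+\frac{\Lambda\eta W+\Lambda^{p-1}U}{1-\beta}.$$

By (3), (16) and (17),

$$c+Q\Psi_i\le g+\eta+\frac{\Lambda\eta b+\Lambda^{p-1}b_0\eta}{1-\beta}+\Psi_{i+1}.$$

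This proves (b) when $C_1$ is large enough. ∎

The second lemma shows that $\hat\pi$ does almost as well as any accurate entry of its list. Put $\bar p=\min\{p,2\}$ and $\omega=(\bar p-1)/2\in(0,1/2]$.

**Lemma 5.6** *Under Assumptions 2.1 and 2.2 there are constants $\eta_1>0$ and $N_0$ with the following property. Fix an epoch $N\ge N_0$, a pair $(H,M)$ from its list, and $\eta\in[1/N,\eta_1]$. Let*

$$\mathcal E=\big\{[\hat\rho_{N,H}-\rho]_M+M^{1-p}+1/N\le\eta\big\}.$$

*On $\mathcal E$, outside an event of $P_x^{\hat\pi}$-probability at most $CW^p(x)N^{-2}$,*

$$S_t\le t\big(j^*+C\eta\ln^p(1/\eta)\big)+Cr^CN^{1-\omega}\qquad\text{for all }t\le N.$$

**Proof:** Let $\Delta$ be as in Lemma 5.5, and put $\zeta=C_2r^{2p}N^{-\omega}$, with $C_2$ to be fixed below. Choose $\eta_1\le\eta_0$ and $N_0$ so that $\Delta+\zeta\le1$. The list then contains a value $z$ with $\Delta+\zeta\le z\le2(\Delta+\zeta)$. Put $G^*=j^*+\Delta+z$.

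Call a trial *good* if $\mathcal E$ holds, its triple is $(H,M,z)$, its target satisfies $G\ge G^*$, and its initial state satisfies $W^p\le N^3$. Whether a trial is good is determined by the history at its start.

*Step 1: given that history, a good trial fails with probability at most $1/2$.*

Count time from the start of the trial, and imagine its plan continued for all $N$ steps. Lemma 5.5 applies with $g=G-z$, and $g+\Delta\le G-\zeta$. Put $Z_l=\Psi_{N-l}(x_l)$. The variables $D_{l+1}=Z_{l+1}-Q\Psi_{N-l-1}(x_l,a_l)$ are martingale differences, and (13) gives

$$\bar c_l-G\le-\zeta+Z_l-Z_{l+1}+D_{l+1}.$$

For $l\ge K-1$, (3) gives $EW^p(x_l)\le\beta_0^{r^2-1}8^r+C\le C$. Since $\ell\le r$, it follows that $EZ_l^{\bar p}$ and $E|D_{l+1}|^{\bar p}$ are at most $Cr^{2p}$.

The first $K-1$ steps contribute at most $(K-1)\sqrt N$ to the sum of $\bar c_l-G$. Put $b_i=\sqrt N/2+\zeta i$ for $i\ge1$. As $Z_l\ge0$, a failure requires

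$$Z_{K-1}>\sqrt N/2\qquad\text{or}\qquad\sum_{i=1}^mD_{K-1+i}>b_m\ \text{ for some }m\ge1.$$

For $N_0$ large, the first event has probability at most $1/4$.

On the second event, summation by parts shows that the martingale $\sum_{i\le m}D_{K-1+i}/b_i$ reaches $1/2$ in absolute value. Martingale differences $X_i$ satisfy $E|\sum X_i|^{\bar p}\le2\sum E|X_i|^{\bar p}$; see [1]. By this and Doob's inequality, the second event has probability at most

$$Cr^{2p}\sum_{i\ge1}b_i^{-\bar p}\le Cr^{2p}N^{-\omega}/\zeta=C/C_2 .$$

Fix $C_2$ so that this is at most $1/4$.

*Step 2: the exceptional event.*

The epoch contains at most $N$ sweeps. By Step 1, the probability that some sweep contains $K$ good trials, all of which fail, is at most $N2^{-K}\le N^{-2}$. By (3), the probability that $W^p(x_i)>N^3$ at some time in the epoch is at most $CW^p(x)N^{-2}$.

Discard these two events and assume $\mathcal E$. Then no sweep with $G\ge G^*$ exhausts its list.

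*Step 3: the targets.*

Over any initial segment of a trial, the sum of $\bar c_i-G$ is at most $(K+1)\sqrt N$. Over any initial segment of a sweep, it is therefore at most $\Gamma$. Put

$$Y_t=S_t-tG^*-2\Gamma\log_2t .$$

A sweep starting at $t$ has the target $G=(G^*+Y_t/t)^+$. At any time $t'\le2t$ up to its end,

$$Y_{t'}\le Y_t+(t'-t)(G-G^*)+\Gamma-2\Gamma\log_2(t'/t).$$

We have $Y_1\le\Gamma$. Suppose that $Y_t\le\Gamma$ at the start of a sweep.

- If $Y_t\le0$, then $G\le G^*$, and $Y_{t'}\le\Gamma$ throughout the sweep.
- If $Y_t>0$, then $G-G^*=Y_t/t>0$, and $Y_{t'}\le3\Gamma-2\Gamma\log_2(t'/t)$. By Step 2, the sweep lasts until the epoch ends or until $t'=2t$. In the latter case $Y_{2t}\le\Gamma$.

By induction, $Y\le\Gamma$ at the start of every sweep, and $Y\le3\Gamma$ at all times. Thus $S_t\le tG^*+(2r+3)\Gamma$. The lemma follows from $G^*\le j^*+3\Delta+2\zeta$, $\Gamma\le Cr^7\sqrt N$ and $\omega\le1/2$. ∎

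**Proof of Theorem 5.3.** Let $T_N$ be the sum of $c(x_i,a_i)-\bar c_i$ over epoch $N$. Each term is at most $N^{-(p-1)/2}W^p(x_i)$. By (3),

$$E^{\hat\pi}_xT_N\le CW^p(x)N^{1-\omega}.\tag{18}$$

In particular, the sum over epochs of $E^{\hat\pi}_xT_N/N$ is finite, so $T_N/N\to0$ a.s.

a) Fix $\eta\in(0,\eta_1]$. Take $H=0$ and a power of two $M$ with $M^{1-p}\le\eta/2$. By (5), almost surely $\mathcal E$ holds in all late epochs. By Lemma 5.6 and the Borel–Cantelli lemma, the first $t$ steps of epoch $N$ almost surely cost at most

$$t\big(j^*+C\eta\ln^p(1/\eta)\big)+o(N),$$

uniformly in $t\le N$. Summing over epochs and letting $\eta\downarrow0$ along a sequence proves the almost sure bound.

By (3), the cost averages are bounded in $L_p$, hence uniformly integrable. Fatou's lemma gives $J(\hat\pi,x)\le j^*$. The reverse inequality holds by the definition of $j^*$.

b) Take powers of two $H$ and $M$ as in Lemma 3.3(a), with $n=N$. For $N$ larger than a constant, they belong to the list. With $\eta=C\lambda^\gamma(\ln N)^2$ we then have $\eta\le\eta_1$ and $\Omega_N\subset\mathcal E$.

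On $\Omega_N^c$, and on the exceptional event of Lemma 5.6, use the bound $S_t\le N^{3/2}$. By Lemmas 3.1 and 5.6 and by (18), the expected regret over any initial segment of the epoch is at most

$$CW^p(x)\,r^C\,(N^{1-\gamma}+N^{1-\omega}).$$

Here $\gamma\le\omega$, since $\gamma\le1/2$ and $\gamma\le(1-1/p)\nu\le(p-1)/2$. The boundedly many earlier stages cost at most $CW(x)$. Summing over the epochs with $N\le n$ completes the proof. ∎

**Proof of Theorem 5.4.** For $n=N$, put $\eta=C\lambda^{\gamma_0}\ln N$. By Lemma 3.3(b), $[\tilde\rho_N-\rho]_\infty+1/N\le\eta$ on $\Omega_N$. For large $N$ we have $\eta\le\eta_0$ and $C_1\ell\le r^2$. So on $\Omega_N$, Lemma 5.5(a) shows that the number $g$ chosen by $\tilde\pi$ exists and is at most $j^*+\Delta+1/N$.

The iterates for this $g$ satisfy $0\le u_i\le r^2W$. Hence (12) gives, at $a=f_{i+1}(x)$,

$$c+Qu_i\le j^*+\Delta+2/N+u_{i+1}+r^2\eta W.$$

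Sum this along any initial segment of the epoch and use (3). The contribution of $\Omega_N$ to the expected regret is at most

$$N\Delta+2+Cr^2(1+N\eta)W(x).$$

By Hölder's inequality, $\Omega_N^c$ contributes at most $CNW(x)P(\Omega_N^c)^{1-1/p}\le CW(x)$. Summing over epochs proves the theorem. ∎

## 6 Examples

The first example shows that the exponents in Theorems 4.3, 5.3 and 5.4 are optimal. The model does not depend on the horizon.

**Theorem 6.1** *Fix $k\ge1$, $p>1$, $\sigma\in(0,1]$, $q\in[1,\infty)$ and $\tau\in(0,1)$.*

*a) There are a model with $X=[0,\infty)$, compact $A$ and $c(x,a)=x$, a family $\mathcal P$ of densities, and $c_*>0$ with the following properties. All densities in $\mathcal P$ satisfy Assumptions 2.1, 2.2 and 2.4 with common constants, and also the recurrence and minorization conditions of [14, Definition 5.1(b),(c)]. For every policy $\pi$, every $\alpha\in(0,1)$ and every $n\ge3$,*

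$$\sup_{\rho\in\mathcal P}R_n(\pi,0)\ge c_*n^{1-\gamma}-1,\qquad\sup_{\rho\in\mathcal P}E^\pi_0\Phi(x_n,a_n)\ge c_*\alpha\,n^{-\gamma}.$$

*b) Let $1<q<2$, $\sigma=1/q$ and $\tau=2-q$. Then the same holds with $n^{-\gamma}$ replaced by $n^{-\gamma_0}(\ln n)^{-2/\tau}$, for a family that also satisfies Assumption 2.5 with common $\varphi$ and $\bar\rho$. This family satisfies all the hypotheses of [14].*

**Proof:** *Scales.* For each $N=2^r$, $r\ge1$, use (8)–(10) with $\lambda=1/N$. Let $\varepsilon\in(0,1/8]$ be a small constant.

- In case (a), let $m$ maximize $m^{1-1/p}\delta_m$, and put $v_N=m^{-1/p}$ and $\varepsilon_N=\varepsilon$.
- In case (b), let $m$ maximize $m\delta_m$, and put $v_N=1$ and $\varepsilon_N=\varepsilon r^{-2/\tau}$.

Write $H,\delta,w$ for $H_m,\delta_m,w_m$. By (10), $v_Nm\delta$ equals $N^{-\gamma}$ in case (a) and $N^{-\gamma_0}$ in case (b).

Put $T=\lceil H^{-\tau}w^{-k}\rceil$. Take a cube $Z_N$ of side $w\lceil(2T)^{1/k}\rceil$. Inside it choose $2T$ disjoint half-open cubes $Z_{N,i}^{\pm}$, $1\le i\le T$, of side $w$. The $1$-neighborhood $Z_N'$ of $Z_N$ has volume at most $CH^{-\tau}$. Place the sets $Z'_N$ so that they are disjoint from each other and from $[0,1]^k$.

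*Densities.* Fix a nonzero Lipschitz function $0\le\psi\le1$ supported in $[0,1]^k$. Let $\psi_i^\pm$ be its translated and dilated copy on $Z^\pm_{N,i}$, and put $\chi_N=(1-\operatorname{dist}(\cdot,Z_N))^+$. For $e\in\{-1,1\}^T$ define

$$\rho_{N,e}=\kappa_N\psi+\varepsilon_NH\Big[\chi_N+\frac\delta2\sum_{i=1}^Te_i(\psi_i^+-\psi_i^-)\Big].$$

The second term has mass at most $C\varepsilon m$, independent of $e$. For small $\varepsilon$ we can therefore choose $\kappa_N>0$ to make $\rho_{N,e}$ a density. Let $\mathcal P$ consist of all the $\rho_{N,e}$.

The second term lies between $0$ and $2\varepsilon_NH1_{Z_N'}$, and it is at least $\varepsilon_NH/2$ on $Z_N$. By (8), it is $\sigma$-Hölder with constant at most

$$C(H+\delta Hw^{-\sigma})\le CH^{\tau/q}.$$

Its support has volume at most $CH^{-\tau}$. Hence Assumption 2.4 holds on $\mathcal P$ with a common $L$.

*The model.* An action is a family of signs $a=(a_{N,i})$, so $A$ is a compact product space. All actions are admissible. Put $F(x,a,s)=v_N$ if $s\in Z_{N,i}^{a_{N,i}}$ for some $(N,i)$, and $F(x,a,s)=0$ otherwise. Let $W(x)=1+x$.

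Since $mv_N^p\le1$, a small $\varepsilon$ ensures that $(1+v_N)^p\int_{Z'_N}\rho_{N,e}\le1/4$. Then the next state is $0$ with probability at least $3/4$, and $QW^p\le5/4$. So every stationary policy gives a positive Harris recurrent chain. The hypotheses of Lemma 2.3 hold with $\mathsf m$ the unit mass at $0$, $\psi_f\equiv3/4$, $\beta_0=1/2$ and $b_0=1$.

In case (b), take $\varphi\equiv2$ and

$$\bar\rho=\frac\psi{\int\psi}+\sum_N2\varepsilon_NH1_{Z_N'}.$$

Then $\int\bar\rho^{\,\tau}\le C+C\sum_rr^{-2}<\infty$, so Assumption 2.5 holds after enlarging $L$.

Put $\bar F(a)=\int F(x,a,s)\rho(s)\,ds$, which does not depend on $x$. Then $j^*=\min_a\bar F(a)\le1$ and $V_\alpha(x)=x+\alpha j^*/(1-\alpha)$. Consequently

$$\Phi(x,a)=\alpha(\bar F(a)-j^*),\qquad R_n(\pi,0)=\sum_{t=0}^{n-2}E_0^\pi[\bar F(a_t)-j^*]-j^*.\tag{19}$$

Under $\rho_{N,e}$,

$$\bar F(a)-j^*=v_N\,\varepsilon_NH\delta w^k\Big(\int\psi\Big)\,\#\{i:a_{N,i}=e_i\}.$$

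*Testing.* Suppose that $e$ and $e'$ differ in one coordinate. By (9), the relative entropy of $\rho_{N,e}$ with respect to $\rho_{N,e'}$ is at most

$$\int\frac{(\rho_{N,e}-\rho_{N,e'})^2}{\rho_{N,e'}}\le4\varepsilon_N\delta^2Hw^k\le\frac{4\varepsilon}N .$$

By Pinsker's inequality, the two laws of $t\le N$ observations are within $\sqrt{2\varepsilon}\le1/2$ in total variation.

The action $a_t$ is a function of these observations. So if $e$ is uniformly distributed, the $(N,i)$ coordinate of $a_t$ equals $e_i$ with probability at least $1/4$. Since $THw^k\ge m$, the average over $e$ of $E^\pi_0[\bar F(a_t)-j^*]$ is at least

$$\tfrac14\Big(\int\psi\Big)\varepsilon_N\,v_Nm\delta\qquad\text{for all }t\le N.$$

Choose $N\in[n,2n)$ and apply (19). ∎

The second example shows that the existence of a density cannot be omitted from Theorems 4.3(a) and 5.3(a). It adapts the random singular measures used by Devroye and Györfi [4].

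**Proposition 6.2** *There is a model with $X=\{0,1\}$, compact $A$, $k=1$ and $c(x,a)=x$ with the following property. For every policy $\pi$ there is an atomless disturbance law, whose transition kernel satisfies Assumptions 2.1 and 2.2, such that*

$$j^*=0,\qquad J(\pi,0)=1/2,\qquad E_0^\pi\Phi(x_t,a_t)=\alpha/2\quad\text{for all }t.$$

**Proof:** Let $A$ be the set of maps from finite binary words to $\{0,1\}$. Let $C_a$ be the set of $s\in[0,1)$ whose binary digits satisfy $s_{2i}=a(s_1\cdots s_{2i-1})$ for all $i$. Put $F(x,a,s)=1\{s\in[0,1)\setminus C_a\}$.

For $e\in A$, define a law as follows. With probability $1/2$, the disturbance is uniform on $[1,2]$. Otherwise it is the point of $C_e$ whose odd digits are independent fair bits. This law is atomless. Assumptions 2.1 and 2.2 hold with $W\equiv1$ and $h(x)=x$, and the action $e$ shows that $j^*=0$.

Now draw the values of $e$ as independent fair bits, and suppose that $\xi_t\in[0,1)$. Almost surely, some finite prefix of its odd digits differs from the corresponding prefix of every earlier observation in $[0,1)$. All later even digits of $\xi_t$ are values of $e$ at words not met before. They are therefore independent fair bits, given the past, and so $P(\xi_t\in C_{a_t})=0$.

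By Fubini's theorem, there is a fixed $e$ for which this holds for every $t$. Under the corresponding law, $P(x_{t+1}=1)=1/2$ for all $t$. The claims follow as in (19). ∎

**A queue.** Finally, take the example of [14]: $x_{t+1}=(x_t+a_t-\xi_t)^+$ on $[0,\infty)$, with $A\subset(0,\bar a]$ and $\xi_t\ge0$. Suppose that $\sup_ac(x,a)$ is bounded by a polynomial in $x$.

Let $\rho$ be *any* interarrival density with mean greater than $\bar a$. For small $\kappa>0$ we have $\beta_0=Ee^{2\kappa(\bar a-\xi_0)}<1$. Lemma 2.3 applies with $p=2$, $W$ a large multiple of $e^{\kappa x}$, $\mathsf m$ the unit mass at $0$, and $\psi_f(x)=P(\xi_0\ge x+f(x))$. The weight $W$ depends on $\rho$, but $\hat\pi$ does not use it. So the single policy $\hat\pi$ is average optimal for all these densities.

## 7 Concluding remarks

Under the hypotheses of [14], the worst-case regret is $n^{1-\gamma_0+o(1)}$ and the worst-case discounted discrepancy is $n^{-\gamma_0+o(1)}$. Neither exponent depends on $p$. Without the envelopes, rare disturbances can lead to very costly states, and the tail exponent is multiplied by exactly $1-1/p$.

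The lower bounds concern the worst model, with a sufficiently large constant $L$. A particular model, such as the queue above, may allow faster learning. We have not optimized the logarithmic factors or treated smoothness $\sigma>1$. As in [14], the drift condition is imposed on all actions, and the policies use dynamic programming on the whole state space, with no claim about computational cost.

## References

[1] B. von Bahr and C.-G. Esseen, *Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$*, Ann. Math. Statist., 36 (1965), 299–303.

[2] D.P. Bertsekas and S.E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

[3] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, Wiley, New York, 1985.

[4] L. Devroye and L. Györfi, *No empirical probability measure can converge in the total variation sense for all distributions*, Ann. Statist., 18 (1990), 1496–1499.

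[5] R. Fruit, M. Pirotta, A. Lazaric and R. Ortner, *Efficient bias-span-constrained exploration-exploitation in reinforcement learning*, Proc. ICML, 2018.

[6] A. Goldenshluger and O. Lepski, *On adaptive minimax density estimation on $\mathbb R^d$*, Probab. Theory Related Fields, 159 (2014), 479–543.

[7] E.I. Gordienko and O. Hernández-Lerma, *Average cost Markov control processes with weighted norms: existence of canonical policies*, Appl. Math. (Warsaw), 23 (1995), 199–218.

[8] E.I. Gordienko and J.A. Minjárez-Sosa, *Adaptive control for discrete-time Markov processes with unbounded costs: discounted criterion*, Kybernetika, 34 (1998), 217–234.

[9] E.I. Gordienko and J.A. Minjárez-Sosa, *Adaptive control for discrete-time Markov processes with unbounded costs: average criterion*, Math. Methods Oper. Res., 48 (1998), 37–55.

[10] O. Hernández-Lerma and R. Cavazos-Cadena, *Density estimation and adaptive control of Markov processes: average and discounted criteria*, Acta Appl. Math., 20 (1990), 285–307.

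[11] A.D. Kara, M. Raginsky and S. Yüksel, *Robustness to incorrect models and data-driven learning in average-cost optimal stochastic control*, Automatica, 139 (2022); arXiv:2003.05769.

[12] F. Luque-Vásquez and J.A. Minjárez-Sosa, *Empirical approximation in Markov games under unbounded payoff: discounted and average criteria*, Kybernetika, 53 (2017), 694–716.

[13] P. Mandl, *Estimation and control in Markov chains*, Adv. Appl. Probab., 6 (1974), 40–60.

[14] J.A. Minjárez-Sosa, *Adaptive policies for discrete-time Markov control processes with unbounded costs: average and discounted criteria*, Morfismos, 3 (1999), no. 1, 41–67.

[15] J.A. Minjárez-Sosa, *Empirical estimation in average Markov control processes*, Appl. Math. Lett., 21 (2008), 459–464.

[16] J.A. Minjárez-Sosa and O. Vega-Amaya, *Asymptotically optimal strategies for adaptive zero-sum discounted Markov games*, SIAM J. Control Optim., 48 (2009), 1405–1421.

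[17] T. Patschkowski and A. Rohde, *Adaptation to lowest density regions with application to support recovery*, Ann. Statist., 44 (2016), 255–287.

[18] M. Schäl, *Estimation and control in discounted stochastic dynamic programming*, Stochastics, 20 (1987), 51–71.

[19] J. Tarbouriech, R. Zhou, S.S. Du, M. Pirotta, M. Valko and A. Lazaric, *Stochastic shortest path: minimax, parameter-free and towards horizon-free regret*, Proc. NeurIPS, 2021.

[20] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[21] S. Wang, J. Blanchet and P. Glynn, *Fast convergence of policy regret in learning stochastic optimal control*, arXiv:2605.26361, 2026.

[22] Y. Zhou, Y. Song and S. Yüksel, *Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs*, arXiv:2410.14116.

[23] *The statistical value of Lyapunov stability in reinforcement learning*, preprint, arXiv:2612.20418, 2026.
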